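# Informative Observation Improves the Minimax Rate in a Shared Random Effect Model for EHR Data with an Unspecified Outcome Link

Claude

*Autonomous unpublished manuscript*

## Abstract

In electronic health records, a biomarker is recorded only when a patient visits and a test is ordered. Yang, Shi and Mukherjee (2026) model both stages through a shared Gaussian latent variable, and assume that the biomarker depends on this variable linearly. We determine the cost of removing that assumption. We keep their lognormal Poisson visits and probit test ordering, take a common follow-up window without covariates, and estimate the population mean under a conditional second-moment bound. The minimax absolute error from $n$ patients has three regimes. If test ordering is unrelated to the latent variable, it is $\exp\{-(1+o(1))(\log\log n)^2/(2\sigma^2)\}$, where $\sigma^2$ is the variance of the log frailty. If ordering depends on the latent variable and has no random effect of its own, it is $\exp\{-\Theta((\log n)^{2/3})\}$. If ordering depends on the latent variable and also has its own random effect, it lies between two negative powers of $n$, both slower than $n^{-1/2}$. Thus uniform root-$n$ estimation is impossible in every regime, while informative ordering permits a faster rate than measuring the biomarker at every visit. The lower bounds hold even with Gaussian outcome residuals or, separately, with a smooth link. The two faster rates remain attainable when the visiting and ordering parameters are unknown within a compact set.

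## 1 Introduction

Laboratory values in electronic health records (EHR) pass through two filters. The visiting process decides when a patient is seen, and the observation process decides whether a given biomarker is measured at that visit. Both may depend on unmeasured health. The resulting selection mechanisms are called informative presence (IP) and informative observation (IO).

The GIVEHR model of Yang, Shi and Mukherjee (2026) ties both processes to the outcome through one Gaussian variable $U$. Visits have a lognormal frailty, tests follow a probit mixed model, and the outcome random effect has conditional mean $\theta U$. Under this specification the authors state consistency and root-$n$ asymptotic normality. Earlier joint models assume instead that the conditional mean is linear in the frailty (Liang, Lu and Ying, 2009; Du, Shi and Mukherjee, 2025). In each case, linearity carries information from frequent visitors to patients who are almost never seen. It need not hold clinically. For example, both very frequent and very infrequent visitors may have poor biomarker values.

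We ask how well the mean biomarker level can be estimated when the visiting and observation models are correct but the outcome link is unspecified. The answer depends on two parameters of the GIVEHR observation model: the loading $\delta$ on the shared variable, and the variance $s^2$ of the residual ordering effect. Table 1 gives the answer for a common follow-up window, no covariates, and the moment bound in Assumption 2.3.

**Table 1.** Minimax absolute error $\mathcal R_n$ for the population mean.

| Observation process | Order of $-\log\mathcal R_n$ |
|---|---|
| Complete or noninformative ($\delta=0$) | $(\log\log n)^2$ |
| Informative, no residual effect ($\delta\ne0$, $s=0$) | $(\log n)^{2/3}$ |
| Informative, with a residual effect ($\delta\ne0$, $s>0$) | $\log n$ |

We make two contributions. First, we prove lower bounds for all estimators. They show that a uniform root-$n$ rate cannot be extended to an unspecified link, even if every visiting and observation parameter is known. In the last row of Table 1, the error is at least $n^{-\kappa-o(1)}$ for an explicit $\kappa<1/2$.

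Second, we construct estimators that attain each order in the table. The first row is a benchmark and uses established Chebyshev methods. The other two are the main results. They show that IO, usually treated as an added source of bias, improves the rate at which the bias from IP can be removed. The ordering indicators act as a second measurement of $U$. They are available only at visits, yet they improve estimation for the patients who visit least.

Section 2 specifies the model and Section 3 describes the estimators. Section 4 states the results, Section 5 compares them with existing methods, and Section 6 discusses their limits. The proofs are in the Supplementary Material.

## 2 Method

### 2.1 Model Specification

We observe $n$ independent and identically distributed patients over $[0,\tau]$, and omit the patient index when possible. Let $U$ and $Z$ be independent standard normal variables.

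Given $(U,Z)$, visits form a Poisson process with intensity proportional to $e^{\sigma U}\lambda_0(t)$. The number of visits $M$ therefore satisfies
$$
M\mid U,Z\sim\mathrm{Poisson}(e^X),\qquad X=\mu+\sigma U, \tag{1}
$$
where $\mu$ absorbs the cumulative baseline intensity.

Given $(U,Z)$ and the visits, tests are ordered independently with probability $\Phi(\alpha+\delta U+sZ)$. The number of measurements $K$ satisfies
$$
K\mid M,U,Z\sim\mathrm{Binomial}\{M,\Phi(\alpha+\delta U+sZ)\}. \tag{2}
$$
This is the random-intercept observation model of GIVEHR, with $\Sigma_q=s^2$. When $\delta=0$ we also allow $\alpha=+\infty$, meaning that every visit yields a measurement.

The measured values are
$$
Y_j=\beta+b+\varepsilon_j,\qquad j=1,\dots,K,\qquad E(b)=0. \tag{3}
$$
The data comprise all visit times, all ordering indicators and the measured values. The target is $\beta$. We call $g(x)=E(\beta+b\mid X=x)$ the outcome link, so that $\beta=E\,g(X)$.

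### 2.2 Assumptions

**Assumption 2.1 (Fixed design).** The design $\vartheta=(\mu,\sigma,\alpha,\delta,s)$ does not depend on $n$, and $\sigma>0$, $s\ge0$.

**Assumption 2.2 (Conditional independence).** Given $U$, the effect $b$ is independent of $Z$ and of the visiting and observation processes, taken jointly. The errors $\varepsilon_j$ are independent $\mathcal N(0,\sigma_\varepsilon^2)$ variables, independent of everything else, with $\sigma_\varepsilon$ fixed.

**Assumption 2.3 (Unspecified link).** For a fixed $B>0$, the conditional law of $\beta+b$ given $U$ is arbitrary subject to
$$E\{(\beta+b)^2\mid U\}\le B^2(1+U^2).$$

For a given design, let $\mathcal P$ denote this model and define
$$
\mathcal R_n=\inf_{\widehat\beta}\ \sup_{P\in\mathcal P}E_P|\widehat\beta-\beta|.
$$
The GIVEHR specification $b\mid U\sim\mathcal N(\theta U,\sigma_b^2)$ belongs to $\mathcal P$ whenever $\beta^2+\theta^2+\sigma_b^2\le B^2$.

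We prove the lower bounds in two smaller models. Fix an integer $r\ge1$ and constants $\epsilon_0>0$ and $\sigma_b\ge0$ with $\epsilon_0^2+\sigma_b^2\le B^2$. Let $\mathcal H$ consist of the functions $h$ on $\mathbb R$ such that $h,\dots,h^{(r-1)}$ are bounded by one and $h^{(r-1)}$ is 1-Lipschitz.

- In the *Gaussian submodel*, $\beta+b\mid U\sim\mathcal N\{g(X),\sigma_b^2\}$, where $g$ is measurable and $|g|\le\epsilon_0$.
- In the *smooth submodel*, $|\beta+b|\le\epsilon_0$ and $g/\epsilon_0\in\mathcal H$.

## 3 Weighted Estimation

### 3.1 Overview

A *weight* is a real function $w(m,k)$ with $w(m,0)=0$ and $\|w\|^2=E\,w(M,K)^2<\infty$. Its *response* is
$$
f_w(x)=E\{w(M,K)\mid X=x\}.
$$
We apply the weight to each patient's first measurement:
$$
\widehat\beta_w=\frac1n\sum_{i:K_i\ge1}w(M_i,K_i)\,Y_{i1}.
$$
Assumption 2.2 gives $E\widehat\beta_w=E\{f_w(X)g(X)\}$. Hence
$$
E|\widehat\beta_w-\beta|\le B\,E\{(1+|U|)\,|f_w(X)-1|\}+\Big(\frac{2B^2+\sigma_\varepsilon^2}{n}\Big)^{1/2}\sup|w|. \tag{4}
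$$
For a bounded weight, $f_w(x)\to0$ as $x\to-\infty$. The task is therefore to keep the response close to one over a long interval without making the weight too large.

### 3.2 Construction under Informative Observation

When $\delta=0$, every response is an entire function of $e^x$, and so has period $2\pi\mathrm i$ in $x$. When $\delta\ne0$, the functions
$$
p_k(x)=E\{\Phi(\alpha+\delta U+sZ)^k\mid X=x\},\qquad k\ge1,
$$
do not have this period. We exploit this in three stages.

*Stage 1: observation process.* We find linear combinations of the $p_k$ that separate a point from its translates by multiples of $2\pi\mathrm i$ (Proposition S1).

*Stage 2: visiting process.* A contour integral turns these combinations into a finite sum of terms $e^{lx}p_k(x)$, with $1\le k\le l$, that is close to one on a long interval.

*Stage 3: weights.* We damp this sum at large $x$ and estimate each term without bias using factorial moments (Proposition S2).

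On an interval of length proportional to $A$, the resulting error is $e^{-cA^2}$. The weight is bounded by $e^{CA^3}$ if $s=0$, and by $e^{CA^2}$ if $s>0$. This difference produces the last two rows of Table 1.

## 4 Asymptotic Properties

**Theorem 4.1 (Three regimes).** Under Assumptions 2.1–2.3, with the design known, the following hold as $n\to\infty$. The constants $c,C>0$ do not depend on $n$.

(a) If $\delta=0$, then
$$
\mathcal R_n=\exp\Big\{-(1+o(1))\frac{(\log\log n)^2}{2\sigma^2}\Big\}.
$$

(b) If $\delta\ne0$ and $s=0$, then
$$
\exp\{-C(\log n)^{2/3}\}\le\mathcal R_n\le\exp\{-c(\log n)^{2/3}\}.
$$

(c) If $\delta\ne0$ and $s>0$, then
$$
n^{-\kappa-o(1)}\le\mathcal R_n\le n^{-c},\qquad \kappa=\frac{1+s^2}{2(1+s^2+\delta^2)}<\frac12 .
$$

All three statements also hold when $\mathcal P$ is replaced by the Gaussian submodel or by the smooth submodel.

The gain in (b) and (c) does not require the design parameters to be known.

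**Theorem 4.2 (Estimated design).** Let $\mathcal T$ be a compact set of designs with $\sigma>0$ and $\delta\ne0$. Suppose that either $s=0$ throughout $\mathcal T$ or $s>0$ throughout $\mathcal T$. Under Assumptions 2.1–2.3, one estimator attains the upper bound in Theorem 4.1(b) or (c), respectively, uniformly over $\vartheta\in\mathcal T$ and $P\in\mathcal P$.

**Remark 4.1 (The linear link).** If $E(b\mid U)=\theta U$, the moments $E(KY_1)$ and $E\{K(M-1)Y_1\}$ give two linear equations in $(\beta,\theta)$. They average $\beta+\theta U$ with weights $e^Xp_1(X)$ and $e^{2X}p_1(X)$. The extra factor $e^X$ strictly increases the weighted mean of $U$, so the system is nonsingular. With the design known, $\beta$ is then estimable at rate $n^{-1/2}$ in all three regimes. The slower rates in Theorem 4.1 are due to the link.

**Remark 4.2 (Exposure effects).** Consider a binary exposure $F$ with a random slope, so that $Y_j=\beta_0+\beta_FF+b_0+b_1F+\varepsilon_j$. Suppose the two groups have fixed sizes, each has its own design, and their laws vary separately over $\mathcal P$. Then the minimax risk for $\beta_F$ lies between the maximum and the sum of the two one-sample risks. For the upper bound, subtract the two estimators. For the lower bound, fix the law in one group. Theorem 4.1 therefore also governs this exposure effect.

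## 5 Existing Methods

### 5.1 Joint Models

Liang, Lu and Ying (2009), Du, Shi and Mukherjee (2025), and Yang, Shi and Mukherjee (2026) specify the outcome link parametrically. Only the last of these lets the shared variable enter the observation process, which is the feature behind parts (b) and (c).

Zhao, Tong and Sun (2012) estimate regression coefficients with an unspecified link and no separate observation stage. Their link is an additive term common to all covariate values, so it can be eliminated from contrasts. It cannot be eliminated from a population mean, or from an exposure effect with a random slope.

### 5.2 Functionals of Poisson Mixtures

The closest work on our target is that of Greenshtein and Ritov (2021). They estimate a mean over strata with Poisson sample sizes, some of them zero. They prove consistency and note that convergence can be arbitrarily slow. Ali (2026) estimates the mean splitting proportion in a bivariate Poisson mixture with an unrestricted mixing law. With intensities bounded away from zero and infinity, the negative log risk has order $\log n/\log\log n$. Neither paper treats a splitting probability that serves as a measurement of a near-zero intensity.

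Part (a) adapts the Chebyshev method that Wu and Yang (2019) use for unseen species. Our reduction of lower bounds to weights follows the duality of Donoho and Liu (1991) and Polyanskiy and Wu (2019). That duality produces an approximation problem. Our contribution is to determine its order under informative probit observation.

### 5.3 Auxiliary Information

The equation $f_w=1$ resembles the bridge equations of proximal inference (Miao, Geng and Tchetgen Tchetgen, 2018). Beyhum, Dhaene, Pakel and Weidner (2026) solve related equations approximately in panel models whose length grows. Here follow-up is fixed. In parametric classification, informative missingness can make partly labelled data more efficient than fully labelled data (Ahfock and McLachlan, 2020). That gain is a constant factor, whereas ours changes the rate.

On the analytic side, part (b) concerns functions restricted to a transcendental curve. Coman and Poletsky (2003) study related polynomial inequalities on the exponential curve, although we do not use their results. Lemma S3 is a quantitative form of Pólya's (1918) argument for finite Fourier transforms of monotone functions.

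## 6 Discussion

In the model studied here, a uniform root-$n$ guarantee requires a restriction on the outcome law beyond Assumption 2.3. Neither Gaussian residuals alone nor a smooth link alone is enough. Without such a restriction, the dependence of test ordering on latent health determines the attainable rate.

Several questions remain open. We have not determined the leading constant in (b) or the exact exponent in (c). Our lower bounds do not cover a model that imposes Gaussian residuals and a uniformly smooth link together. Continuous covariates, censoring and time-varying ordering probabilities are also outside our results.

The upper bounds are asymptotic. Their constants are poor, and the weights rely on the exact probit form. We report no simulations or data analysis, and do not propose these weights for routine use.

# Supplementary Material

## S1 Notation and Classical Results

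Put $L=\log n$, $d=\delta/\sigma$ and $a=\alpha-d\mu$. The ordering probability is then $\Phi(a+dX+sZ)$. The normal density $\phi$ and distribution function $\Phi$ are extended to entire functions. We write $(m)_k$ for the falling factorial. The *size* of a polynomial is the sum of the moduli of its coefficients. Constants $c,C>0$ may change between lines, and numbered constants are fixed within each proof.

We use four classical results.

**(F1) Markov's inequality.** If $P$ has degree at most $N$, then on an interval of length $\ell$, $\sup|P'|\le2N^2\ell^{-1}\sup|P|$.

**(F2) Bernstein's theorem** (Trefethen, 2013, Chapter 8). Suppose $f$ is analytic and bounded by $S$ inside the ellipse with foci $\pm1$ and semi-axis sum $\varrho>1$. Then some polynomial of degree at most $N$ is within $2S\varrho^{-N}/(\varrho-1)$ of $f$ on $[-1,1]$. Also, a polynomial of degree at most $N$ that is bounded by $S$ on $[-1,1]$ has size at most $C^{N+1}S$.

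**(F3) Two-constants inequality.** Let $f$ be analytic on a closed disc with radius $\ell$ and real centre $x$. Suppose $|f|\le e^\Lambda$ on the disc, with $\Lambda\ge0$, and $|f|\le2$ on its real diameter. Then $|f(x+\mathrm iy)|\le2e^{2\Lambda|y|/\ell}$ for $|y|\le\ell$. This holds because the semicircle has harmonic measure $(4/\pi)\arctan(|y|/\ell)$ at that point of the half disc.

**(F4) Minimax theorem** (Fan, 1953). Suppose a function is concave and continuous in a variable ranging over a compact convex set, and convex in a second variable ranging over a convex set. Then the maximum over the first and the infimum over the second can be interchanged.

## S2 Preliminary Lemmas

**Lemma S1 (The probit function).** For real $u,y$, we have $|\Phi(u+\mathrm iy)|\le e^{y^2/2}\Phi(u)$. Moreover,
$$|\Phi(u+\mathrm iy)|\ge\tfrac12e^{y^2/2}\Phi(u)$$
if $|y|\le1$, or if $u<0$ and $|y|\le|u|/2$. Finally, $\Phi(-v)\le e^{-(v^2-u^2)/2}\Phi(-u)$ for $0\le u\le v$.

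*Proof.* Integration along a horizontal line gives
$$\Phi(u+\mathrm iy)=e^{y^2/2}\Phi(u)\,E(e^{-\mathrm iyZ}\mid Z\le u).$$
The expectation has modulus at most one. A truncated standard normal variable has variance at most one, so the modulus is at least $1-y^2/2$.

If $u<0$, the conditional density of $u-Z$ is proportional to $e^{-|u|t-t^2/2}$ on $t>0$. Its mean is at most $1/|u|$, so the modulus is at least $1-|y|/|u|$. The last claim holds because $e^{u^2/2}\Phi(-u)=\int_0^\infty e^{-ut}\phi(t)\,dt$ is decreasing. ∎

**Lemma S2 (Polynomials vanishing at zero).** Suppose $P$ has degree at most $N$, $P(0)=0$, and $|P-1|\le2/3$ on $[t_0,t_1]$, where $0<t_0<t_1$. Then $t_1/t_0\le6N^2$.

*Proof.* The maximum $S$ of $|1-P|$ on $[0,t_1]$ is at least one and is attained in $[0,t_0]$. By (F1), $S/3\le S-2/3\le2N^2St_0/t_1$. ∎

**Lemma S3 (Imaginary increments).** Define $I(v,y)=\int_0^ye^{t^2/2-\mathrm ivt}\,dt$, so that
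$$\Phi(v+\mathrm iy)-\Phi(v)=\mathrm i\,\phi(v)I(v,y).$$
Fix $y_0>0$. For real $y$ with $|y|\ge y_0$, and complex $v$ with $|\operatorname{Im}v|\le y_0/64$,
$$
\frac{e^{-C|y|}}{1+|v|}\le e^{-y^2/2}|I(v,y)|\le e^{C|y|}.
$$

*Proof.* The upper bound is immediate. Since $I(v,-y)=-I(-v,y)$, we may take $y>0$. Put $u=\operatorname{Re}v$ and $W(t)=\exp(t^2/2+t\operatorname{Im}v)$. Let $W_*$ be the minimum of $W$ on $[y-y_0/2,y]$, so that $W_*\ge e^{y^2/2-Cy}$.

If $|u|\le1/y$, then $\operatorname{Re}I\ge\frac12\int_0^yW\ge y_0W_*/4$.

Otherwise, integration by parts gives
$$
u\operatorname{Im}(e^{\mathrm iuy}I)=1-\cos uy+\int_0^yW'(y-t)(1-\cos ut)\,dt .
$$
We have $W'\ge-y_0/64$ on $[0,y]$, and $W'\ge y_0W/4\ge y_0/4$ on $[y/2,y]$. Put $S(y)=\int_0^y(1-\cos ut)\,dt$. The inequality $1-\cos2t\le4(1-\cos t)$ gives $S(y)\le8S(y/2)$.

The negative part of the integral is at most $y_0S(y)/64$. Half of the contribution from $t\in[0,y/2]$ is at least $y_0S(y/2)/8$, which covers it. The other half is at least
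$$y_0W_*S(y_0/2)/8\ge cW_*u^2/(1+u^2).$$
Hence $|I|\ge cW_*|u|/(1+u^2)\ge cW_*/(|u|+y)$. ∎

## S3 Construction of the Weights

In this section $d\ne0$. Set $\gamma=3$ if $s=0$ and $\gamma=2$ if $s>0$. Let $J$ be a sufficiently large integer and put $A=(2J+1)\pi/2$.

**Proposition S1 (Separation of translates).** There is a constant $C_0\ge1$ with the following property. There are functions $c_1,\dots,c_{k_0}$, with $k_0\le C_0A$, that are analytic on $|z|<3A$ and satisfy $\sum_k|c_k(z)|\le\exp(C_0A^\gamma)$ there. The kernel $\Psi(z,x)=\sum_kc_k(z)p_k(x)$ satisfies, for real $|x|\le A$,
$$
|\Psi(x,x)-1|\le e^{-A^2},\qquad \Psi(x+2\pi\mathrm ij,x)=0\quad(0<|j|\le J). \tag{S1}
$$

*Proof.* Write $v(z)=a+dz$.

*Case $s=0$.* Here $p_k=p^k$, where $p(z)=\Phi\{v(z)\}$. With $y_j=2\pi dj$, define
$$
\Psi_0(z,x)=p(x)\prod_{0<|j|\le J}\frac{p(z+2\pi\mathrm ij)-p(x)}{\mathrm i\,\phi\{v(z)\}\,e^{y_j^2/2}} .
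$$
This is a polynomial of degree $2J+1$ in $p(x)$, with no constant term. Its coefficients are entire in $z$. By Lemma S1, each factor has size at most $e^{CA^2}$ for $|z|\le3A$, so the product has size at most $e^{CA^3}$. The factor with index $-j$ vanishes at $z=x+2\pi\mathrm ij$.

On the diagonal,
$$
\Delta(z):=\Psi_0(z,z)=p(z)\prod_{0<|j|\le J}e^{-y_j^2/2}I\{v(z),y_j\}.
$$
Lemmas S1 and S3 give $e^{-CA^2}\le|\Delta(z)|\le e^{CA^2}$ for $|\operatorname{Re}z|\le2A$ and $|\operatorname{Im}z|\le c$.

Apply (F2) to $1/\Delta$ on $[-A,A]$, with $\varrho\ge1+c/A$. This gives a polynomial $Q$ of degree at most $CA^3$ such that $|Q\Delta-1|\le e^{-A^2}$ on $[-A,A]$. By the size bound in (F2), $|Q(z)|\le e^{CA^3}$ for $|z|\le3A$. Take $\Psi(z,x)=Q(z)\Psi_0(z,x)$.

*Case $s>0$.*

*Step 1: a Fourier matrix.* Put $\lambda_j(z)=v(z+2\pi\mathrm ij)/s^2$. Then $|\lambda_j(z)|\le C_1A$ for $|z|\le3A$ and $|j|\le J$. For $|l|\le J$, let $\psi_l$ be the $\mathcal N(u_l,1/A)$ density, where $u_l=s^2l/\{d(2J+1)\}$. The $u_l$ are bounded independently of $J$. Consider the matrix
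$$
V^0_{lj}(z)=\int\psi_l(u)e^{u\lambda_j(z)}\,du
=e^{u_l\lambda_0(z)}\;e^{2\pi\mathrm ilj/(2J+1)}\;e^{\lambda_j(z)^2/(2A)} .
$$
It is a discrete Fourier matrix multiplied on each side by a diagonal matrix. Its inverse therefore has operator norm at most $e^{C_2A}$.

*Step 2: polynomial approximation.* We construct polynomials $P_l$, of degree at most $CA$ and size at most $e^{CA}$, such that $P_l(0)=0$ and
$$
\int\big|P_l\{\Phi(u)\}e^{-u^2/(2s^2)}-\psi_l(u)\big|\,e^{C_1A|u|}\,du\le Ce^{-(C_2+1)A}. \tag{S2}
$$
Choose a constant $u_*$ so large that $\int_{|u|>u_*}\psi_l(u)e^{C_1A|u|}du\le e^{-(C_2+1)A}$ for all $l$.

Regard $\psi_l(u)e^{u^2/(2s^2)}$ as a function of $p=\Phi(u)$, for $|u|\le u_*+1$. It is analytic and bounded by $e^{CA}$ on a fixed complex neighbourhood of this interval of $p$. By (F2), some polynomial $Q_l$ of degree at most $CA$ and size at most $e^{CA}$ approximates it there to within
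$$\exp\{-(C_2+1)A-C_1A(u_*+1)\}.$$

Choose $\varrho_*$ strictly between the values of $\Phi(u)\Phi(-u)$ at $u_*+1$ and at $u_*$. Define
$$
\chi(p)=\Pr[\mathrm{Binomial}\{N,p(1-p)\}>\varrho_*N].
$$
This is a polynomial of degree at most $2N$ and size at most $5^N$, and $\chi(0)=0$. Chernoff's bound gives
$$
1-\chi\{\Phi(u)\}\le e^{-cN}\quad(|u|\le u_*),\qquad
\chi\{\Phi(u)\}\le e^{-cN|u|}\quad(|u|\ge u_*+1).
$$
For the second bound, note that the Bernoulli relative entropy of $\varrho_*$ with respect to $\Phi(u)\Phi(-u)$ is positive on that range and grows quadratically in $u$.

Set $P_l=\chi Q_l$, with $N$ a sufficiently large constant multiple of $A$, rounded up. On $|u|\le u_*+1$, the absolute difference in (S2) is at most the approximation error plus $(1-\chi)\psi_l$. Elsewhere it is at most $e^{CA-cN|u|}+\psi_l$. Integrating these bounds proves (S2).

*Step 3: exact inversion.* Let
$$V_{lj}(z)=\int P_l\{\Phi(u)\}\,e^{-u^2/(2s^2)+u\lambda_j(z)}\,du .$$
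By (S2), the operator norm of $V-V^0$ is at most $C(2J+1)e^{-(C_2+1)A}$. Thus $V(z)^{-1}$ exists, is analytic, and has norm at most $2e^{C_2A}$ on $|z|<3A$.

The entire function $\widehat P_l(z)=s^{-1}\phi\{v(z)/s\}V_{l0}(z)$ equals $E\,P_l[\Phi\{v(x)+sZ\}]$ at real $z=x$. On the real line it is therefore a linear combination of the $p_k$ with $1\le k\le CA$. Define
$$
\Psi(z,x)=\frac{s}{\phi\{v(z)/s\}}\sum_l\{V(z)^{-1}\}_{0l}\,\widehat P_l(x).
$$
Its coefficients have total modulus at most $e^{CA^2}$. Since $V_{l0}(z+2\pi\mathrm ij)=V_{lj}(z)$, we have $\Psi(z,z+2\pi\mathrm ij)=\mathbb I(j=0)$ for $|j|\le J$. The points $z=x+2\pi\mathrm ij$ in (S1) satisfy $|z|<3A$, so (S1) follows. ∎

**Proposition S2 (Weights).** Put $A_0=A/2000$. There is a weight $w$ such that
$$
\sup|w|\le e^{CA^\gamma},\qquad \sup_{x\in\mathbb R}|f_w(x)|\le3,\qquad \sup_{|x|\le A_0}|f_w(x)-1|\le e^{-cA^2}.
$$

*Proof.* Let $D=\lceil40C_0A^{\gamma-1}\rceil$. Then $D\ge\max(A,k_0)$ and $\sum_k|c_k|\le e^{DA/40}$. Write $t=x-3A_0$.

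*Step 1: an auxiliary function.* With $N=\lfloor DA/100\rfloor$, define
$$
\zeta(\xi)=-2D\xi-\frac{D\xi^2}{10A},\qquad
H(\xi)=e^{-\zeta(\xi)}\sum_{j=0}^N\frac{\zeta(\xi)^j}{j!},\qquad
\widetilde H(\xi)=e^{-2D\xi}H(\xi).
$$
For $-A/2\le t\le0$, we have $0\le\zeta(t)\le2D|t|$. Thus $H(t)$ is a Poisson probability and lies in $[0,1]$. For $-4A_0\le t\le0$, Chernoff's bound gives
$$
1-H(t)\le e^{\zeta(t)}2^{-N-1}\le e^{-DA/400}. \tag{S3}
$$

Let $\Gamma$ be the positively oriented boundary of the rectangle $|\operatorname{Re}\xi|\le A$, $|\operatorname{Im}\xi|\le2A$. On $\Gamma$ we have $|\zeta|\le5DA$, so
$$
\sum_{j=0}^N\frac{|\zeta|^j}{j!}\le100^Ne^{|\zeta|/100}\le e^{DA/10}.
$$
Also, $\operatorname{Re}\xi^2\le A^2$ on the vertical sides and $\operatorname{Re}\xi^2\le-3A^2$ on the horizontal sides. Hence
$$
|\widetilde H|\le e^{DA/5}\ \text{ on the vertical sides},\qquad
|\widetilde H|\le e^{-DA/5}\ \text{ on the horizontal sides}. \tag{S4}
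$$

*Step 2: a contour identity.* Let $-A/2\le t\le0$. The zeros of $1-e^{t-\xi}$ inside $\Gamma$ are $\xi=t+2\pi\mathrm ij$, $|j|\le J$. The residue theorem and (S1) give
$$
H(t)\Psi(x,x)=\frac{e^{2Dt}}{2\pi\mathrm i}\int_\Gamma\frac{\widetilde H(\xi)\,\Psi(\xi+3A_0,x)}{1-e^{t-\xi}}\,d\xi . \tag{S5}
$$
Define $F(x)$ for all real $x$ by making three changes to the right side and then taking the real part:

- omit the horizontal sides;
- on the right vertical side, replace $(1-e^{t-\xi})^{-1}$ by $\sum_{l=0}^{D-1}e^{l(t-\xi)}$;
- on the left vertical side, replace it by $-\sum_{l=1}^{D}e^{-l(t-\xi)}$.

On the horizontal sides, $\operatorname{Im}\xi=\pm(2J+1)\pi$, so $|1-e^{t-\xi}|\ge1$. For $-A/2\le t\le0$, each replacement has error at most $2e^{-DA/2}$. By (S4),
$$
|F(x)-H(t)\operatorname{Re}\Psi(x,x)|\le e^{-DA/10}\qquad(-A/2\le t\le0). \tag{S6}
$$

The powers of $e^{\xi}$ in the two sums have modulus at most one on their respective sides. Thus
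$$
F(x)=\sum_{l=D}^{3D-1}\sum_{k=1}^{k_0}F_{lk}\,e^{lt}p_k(x),\qquad \sum_{l,k}|F_{lk}|\le e^{DA/4}, \tag{S7}
$$
with real $F_{lk}$. Since $0\le p_k\le1$, this gives $|F|\le1$ for $t\le-A/2$, and $|F|\le e^{DA/4+3Dt}$ for $t\ge0$. By (S1), (S3) and (S6), we also have $|F|\le3$ for all $t\le0$, and $|F-1|\le e^{-cA^2}$ for $|x|\le A_0$.

*Step 3: damping and unbiased estimation.* Put
$$\chi_1(x)=1-\{1-\exp(-e^{x-2A_0})\}^D\in[0,1].$$
For $x\le A_0$, we have $1-\chi_1(x)\le e^{-DA_0}$. For $t\ge0$ and large $A$,
$$|\chi_1F|\le D\exp(DA/4+3Dt-e^{A_0+t})\le1.$$
So $\chi_1F$ has both properties required of $f_w$. It remains to show that it is a response.

For $1\le k\le l$ and $0<\nu<1$, define
$$w_{lk\nu}(M,K)=(K)_k\,(M-k)_{l-k}\,(1-\nu)^{M-l}.$$
This vanishes if $K=0$ or $M<l$. The binomial and Poisson factorial moments show that its response is $e^{lx}p_k(x)\exp(-\nu e^x)$. Since a binomial probability is at most one,
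$$0\le w_{lk\nu}\le(M)_l(1-\nu)^{M-l}\le l!\,\nu^{-l}.$$

Put $\nu_j=je^{-2A_0}$, which is less than one for $j\le D$ and large $A$. By (S7) and the binomial expansion of $\chi_1$, the weight
$$
w=\sum_{l,k}F_{lk}e^{-3A_0l}\sum_{j=1}^D(-1)^{j+1}\binom Dj\,w_{lk\nu_j}
$$
has response $\chi_1F$. Finally, $\sup|w|\le e^{DA/4}\,2^D(3De^{2A_0})^{3D}\le e^{DA}\le e^{CA^\gamma}$. ∎

## S4 Reduction of the Lower Bounds to Weights

Define
$$
\rho_n=\inf_w\Big[\sup_{h\in\mathcal H}E\{h(X)(1-f_w(X))\}+n^{-1/2}\|w\|\Big],
$$
where the infimum is over all weights.

**Lemma S4 (Duality).** We have $n^{-1/2}\le\rho_n\le1$. The minimax risk in each of the two submodels is at least $\epsilon_0\rho_n/6$.

*Proof.* Put $\bar h(M,K)=E\{h(X)\mid M,K\}\,\mathbb I(K\ge1)$, so that $E\{h(X)f_w(X)\}=E(\bar hw)$. The set $\mathcal H$ is convex, and it is compact under locally uniform convergence. The function $E\,h(X)-E(\bar hw)+n^{-1/2}\|w\|$ is affine and continuous in $h$, and convex in $w$. By (F4),
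$$
\rho_n=\max\{E\,h(X):h\in\mathcal H,\ \|\bar h\|\le n^{-1/2}\}.
$$
The constant $h=n^{-1/2}$ is feasible, and $|h|\le1$ on $\mathcal H$. This proves the first claim.

Let $h$ be a maximizer. Take $\beta+b=\epsilon_0S$, where $S\in\{-1,1\}$, and compare the laws with $E(S\mid X)=0$ and $E(S\mid X)=h(X)$. Both lie in the smooth submodel, and their targets differ by $\epsilon_0\rho_n$.

Under both laws, a patient's record can be generated from $(M,K,S\,\mathbb I(K\ge1))$ by the same randomization. The chi-squared divergence for this triple is $\|\bar h\|^2\le1/n$. The total variation distance for $n$ patients is therefore at most $\frac12\sqrt{e-1}<2/3$. Le Cam's two-point inequality gives the bound $\epsilon_0\rho_n/6$.

For the Gaussian submodel, add an independent $\mathcal N(0,\sigma_b^2)$ variable to $\epsilon_0S$. Partition $\mathbb R$ into intervals of length $1/j$. Replace each of the functions $0$ and $h$ by a $\{-1,1\}$-valued function with the same integral over every interval, under the law of $X$. Then $S$ is a function of $X$, so both laws lie in the Gaussian submodel. The targets are unchanged.

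Each function $\Pr(M=m,K=k\mid X=x)$ is bounded and continuous in $x$. As $j\to\infty$, the probability mass functions of the triple therefore converge pointwise, and hence in total variation, to the previous ones. Letting $j\to\infty$ with $n$ fixed gives the same bound. ∎

For each $n$, fix a weight $w$ with
$$
\|w\|\le2\sqrt n\,\rho_n,\qquad \sup_{h\in\mathcal H}E\{h(X)(1-f_w(X))\}\le2\rho_n. \tag{S8}
$$

**Lemma S5 (Pointwise bound).** Let $|x_0|\le L$. Suppose $f_w$ extends analytically to $|z-x_0|\le3$, with modulus at most $e^{C_1L}$. Then, uniformly over such $x_0$,
$$
|f_w(x_0)-1|\le\rho_nL^C\exp\Big\{\frac{(|x_0-\mu|+1)^2}{2\sigma^2}\Big\}+o(1).
$$

*Proof.* A Taylor polynomial $Q$ of degree $N=O(L)$ is within $e^{-L}$ of $1-f_w$ on $[x_0-1,x_0+1]$. Let $S$ be the maximum of $|Q|$ on this interval. We may assume $S>0$. Let $\pi_X$ be the density of $X$, and let $\pi_*$ be its minimum on the interval. Define
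$$
h(x)=L^{-C_2}\{1-(x-x_0)^2\}^{r+1}\,\frac{Q(x)}S\,\frac{\pi_*}{\pi_X(x)}
$$
on the interval, and $h=0$ elsewhere. By (F1) and $|x_0|\le L$, we have $h\in\mathcal H$ for a sufficiently large constant $C_2$.

Again by (F1), $|Q|\ge S/2$ on a subinterval of length $1/(2N^2)$. Hence (S8) gives
$$2\rho_n\ge L^{-C_2}\pi_*\,(cN^{-2r-4}S-2e^{-L}).$$
Solving for $S$ proves the claim. ∎

**Lemma S6 (Analytic representation).** Suppose $d\ne0$. After replacing $(a,d)$ by $(-a,-d)$ if necessary, we have $d>0$ and
$$
f_w(x)=E\,G\{e^x,\Phi(a+dx+sZ)\}.
$$
Here $G$ is entire on $\mathbb C^2$, $G(0,\cdot)=0$, and $|G|\le C\|w\|$ on each fixed compact set. In particular, Lemma S5 applies to every $x_0\in[-L,0]$.

*Proof.* Restricting to $|U|,|Z|\le1$ shows that
$$\Pr(M=m,K=k)\ge\frac{c^{m+1}}{k!\,(m-k)!}.$$
Hence $|w(m,k)|\le\|w\|C^{m+1}\{k!(m-k)!\}^{1/2}$. The series
$$
G(\eta,p)=e^{-\eta}\sum_{0\le k\le m}w(m,k)\frac{\eta^mp^k(1-p)^{m-k}}{k!\,(m-k)!}
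$$
therefore converges locally uniformly and has the stated properties. If $d<0$, replace $G(\eta,p)$ by $G(\eta,1-p)$ and $Z$ by $-Z$.

By Lemma S1, both arguments of $G$ stay in a fixed compact set when $x$ is replaced by $z$ with $|z-x_0|\le3$ and $x_0\le0$. Since $\|w\|\le2\sqrt n$, the last claim follows. ∎

## S5 Proofs of Main Theorems

For Theorem 4.1, it suffices to prove the upper bounds over $\mathcal P$ and, by Lemma S4, the lower bounds for $\rho_n$. In each lower-bound proof, $w$ is the weight in (S8).

### S5.1 Upper Bounds in Theorem 4.1(b) and (c)

In Proposition S2, choose the largest $J$ for which $e^{CA^\gamma}\le n^{1/4}$. Then $A\asymp L^{1/\gamma}$. Since $X$ is Gaussian, (4) gives
$$
\mathcal R_n\le Ce^{-cA^2}+Cn^{-1/4}\le\exp(-c'L^{2/\gamma})
$$
for large $n$. This is the upper bound in (b) when $\gamma=3$, and in (c) when $\gamma=2$. ∎

### S5.2 Lower Bound in Theorem 4.1(b)

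Apply Lemma S6 with $s=0$, and change variable to $v=a+dx$. Put
$$
\eta(v)=e^{(v-a)/d},\qquad f(v)=G\{\eta(v),\Phi(v)\},\qquad u_0=L^{1/3}.
$$
For $u\ge u_0$, define the bidisc
$$
\mathcal D(u)=\{(\eta,p)\in\mathbb C^2:|\eta|\le\eta(-u),\ |p|\le\Phi(-u)\}.
$$
Fix a positive integer multiple $\omega\ge2$ of $2\pi d$, so that $\eta(v+\mathrm i\omega)=\eta(v)$. Set
$$C_1=64\omega,\qquad T=1+11\sqrt{C_1}+2dC_1.$$

Suppose $\rho_n\le\exp(-C_*L^{2/3})$ along a subsequence. If the constant $C_*$ is large enough, Lemma S5 gives, for large $n$ in the subsequence,
$$
|f-1|\le\tfrac12\quad\text{on }[-Tu_0,-u_0]. \tag{S9}
$$
We derive a contradiction by repeatedly halving the bound on $\log|G|$.

**Claim.** Let $u\ge u_0$, $\Lambda\ge C_1u_0$ and $\ell=(C_1\Lambda/u_0)^{1/2}$, with $u+3\ell\le Tu_0$. If $|G|\le e^\Lambda$ on $\mathcal D(u)$, then $|G|\le e^{\Lambda/2}$ on $\mathcal D(u+2\ell)$.

*Step 1: values off the real line.* Put $v=u+2\ell$. By Lemma S1, the map $z\mapsto(\eta(z),\Phi(z))$ sends the disc $|z+v|\le\ell$ into $\mathcal D(u)$. Thus (F3) and (S9) give
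$$
|f(-v+\mathrm iy)|\le2e^{\Lambda/8}\qquad(|y|\le\ell/16). \tag{S10}
$$

*Step 2: interpolation nodes.* Fix $\eta$ with $|\eta|=\eta(-v)$, and write $\eta=\eta(-v+\mathrm iy_0)$ with $0\le y_0<\omega$. Note that $\Lambda/(u_0\ell)=\ell/C_1\ge1$. Set $k=\lceil\ell/C_1\rceil\le2\ell/C_1$, and define
$$
y_j=y_0+j\omega,\qquad q_j=\Phi(-v+\mathrm iy_j),\qquad j=1,\dots,k.
$$
Then $y_j\le2k\omega\le\ell/16$. By periodicity and (S10), $|G(\eta,q_j)|\le2e^{\Lambda/8}$.

Since $y_j\le v/2$ and $\omega\ge2$, Lemma S1 gives
$$
|q_1|\ge\Phi(-v),\qquad |q_{j+1}|\ge2|q_j|,\qquad |q_j|\le e^{-2u_0\ell}\,\Phi(-u). \tag{S11}
$$

*Step 3: interpolation.* Let $|p|\le\Phi(-v)$. By (S11), $|p-q_m|/|q_j-q_m|\le4$ for $m\ne j$. The Lagrange interpolant of $G(\eta,\cdot)$ at the $q_j$ therefore has modulus at most $2k4^ke^{\Lambda/8}$ at $p$.

The interpolation error is
$$
\frac1{2\pi\mathrm i}\int_{|z|=\Phi(-u)}\frac{G(\eta,z)}{z-p}\prod_{j=1}^k\frac{p-q_j}{z-q_j}\,dz .
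$$
By (S11), its modulus is at most $2e^\Lambda(4e^{-2u_0\ell})^k\le2e^{\Lambda-ku_0\ell}\le2$.

Since $k\le2\Lambda/u_0$ and $\Lambda\ge C_1u_0\to\infty$, we obtain
$$|G(\eta,p)|\le2+2k4^ke^{\Lambda/8}\le e^{\Lambda/2}$$
for large $n$, uniformly in $u$ and $\Lambda$. The maximum principle in $\eta$ proves the claim.

*Step 4: iteration.* Lemma S6 gives $|G|\le e^L$ on $\mathcal D(u_0)$. Apply the claim with $\Lambda_j=2^{-j}L$, for $j=0,1,\dots$, until $\Lambda_j<C_1u_0$. The step sizes are $\ell_j=\sqrt{C_1}\,u_02^{-j/2}$, so $\sum_j3\ell_j\le11\sqrt{C_1}\,u_0$. The range condition of the claim therefore holds at every step. We conclude that
$$
|G|\le e^{C_1u_0}\quad\text{on }\mathcal D(u_1),\qquad u_1=(1+11\sqrt{C_1})u_0.
$$
Because $G(0,\cdot)=0$, the Schwarz lemma in $\eta$ yields
$$
|f(-Tu_0)|\le e^{C_1u_0}\,\frac{\eta(-Tu_0)}{\eta(-u_1)}=e^{-C_1u_0}.
$$
This contradicts (S9). Hence $\rho_n>\exp(-C_*L^{2/3})$ for all large $n$. ∎

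### S5.3 Lower Bound in Theorem 4.1(c)

Fix $\epsilon>0$, and suppose $\rho_n\le n^{-\kappa-\epsilon}$ along a subsequence. Put
$$
x_1=\sigma\sqrt{2\kappa L},\qquad x_2=\sigma\sqrt{(2\kappa+\epsilon)L}.
$$
Lemmas S5 and S6 give $f_w=1+o(1)$ uniformly on $[-x_2,-x_1]$. On this interval, Lemma S6 and Cauchy's estimate give
$$
|f_w(x)-G(e^x,0)|\le C\|w\|\,E\,\Phi(a+dx+sZ)\le C\|w\|\,\Phi\Big(\frac{a-dx_1}{\sqrt{1+s^2}}\Big).
$$
By (S8) and the definition of $\kappa$, the right side is at most
$$n^{1/2-\kappa-\epsilon-\kappa\delta^2/(1+s^2)+o(1)}=n^{-\epsilon+o(1)}.$$

The Taylor polynomial of $G(\cdot,0)$ of degree $\lceil L\rceil$ vanishes at zero. Its error on $[0,e^{-x_1}]$ is at most $C\sqrt n\,e^{-x_1L}$. It therefore equals $1+o(1)$ on $[e^{-x_2},e^{-x_1}]$. Lemma S2 gives $e^{x_2-x_1}\le6\lceil L\rceil^2$, which is impossible because $x_2-x_1\asymp\sqrt L$. ∎

### S5.4 Proof of Theorem 4.1(a)

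Fix $\epsilon\in(0,1)$ and write $\eta=e^x$.

*Upper bound.* Put $N=\lfloor L/8\rfloor$ and $\eta_0=L^{-1+\epsilon}$. With $T_N$ the Chebyshev polynomial, define
$$
P(\eta)=\sum_mP_m\eta^m=\frac{T_N\{1+(\eta_0-\eta)/(2N)\}}{T_N\{1+\eta_0/(2N)\}} .
$$
Then $P(0)=1$. Since $|P|\le7^N$ on $|\eta|=2N$, Cauchy's estimate gives $m!|P_m|\le7^N\le n^{1/4}$.

Let $\bar p=E\,\Phi(\alpha+sZ)$. For $m\ge1$, set
$$w(m,k)=(1-m!P_m)\,\frac{k}{m\bar p}.$$
Because $\delta=0$, we have $E(K\mid M,X)=M\bar p$. The response is therefore $1-e^{-\eta}P(\eta)$, which lies in $[0,1]$ for $\eta\le\eta_0$.

For $\eta\ge\eta_0$, the numerator of $P$ has modulus at most $\max\{1,(\eta/N)^N\}\le e^\eta$. The denominator is at least $\frac12\exp(\frac12\sqrt{N\eta_0})$. By (4),
$$
\mathcal R_n\le B\,E[(1+|U|)\,\mathbb I\{X<-(1-\epsilon)\log L\}]+Ce^{-cL^{\epsilon/2}}+Cn^{-1/4}.
$$
The right side equals $\exp[-\{(1-\epsilon)^2+o(1)\}(\log L)^2/(2\sigma^2)]$.

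*Lower bound.* Now let $w$ be the weight in (S8), and put $\bar w(m)=E(w\mid M=m)$. Since $\delta=0$,
$$
f_w(x)=G_0(e^x),\qquad G_0(\eta)=e^{-\eta}\sum_{m\ge1}\bar w(m)\frac{\eta^m}{m!}.
$$
Restricting to $e^X\in[m,m+1]$ shows that
$$\Pr(M=m)\ge\exp[-C\{1+\log^2(m+1)\}]\ge c4^{-m}.$$
Hence $|\bar w(m)|\le C2^m\|w\|$, and $|G_0(\eta)|\le C\sqrt n\,e^{3|\eta|}$ on $\mathbb C$.

Suppose $\rho_n\le\exp\{-(1+2\epsilon)^2(\log L)^2/(2\sigma^2)\}$ along a subsequence. Lemma S5 gives $G_0=1+o(1)$ on $[L^{-1-\epsilon},L]$. By Cauchy's estimate on $|\eta|=eL$, the Taylor polynomial of degree $\lceil20L\rceil$ is within $o(1)$ of $G_0$ on $[0,L]$. Lemma S2 then gives $L^{2+\epsilon}\le6\lceil20L\rceil^2$, a contradiction.

Letting $\epsilon\downarrow0$ in both bounds proves (a). ∎

### S5.5 Proof of Theorem 4.2

*Step 1: estimation of the design.* Put $v=\delta^2+s^2$ and $z_l=(\alpha+l\sigma\delta)/\sqrt{1+v}$. Gaussian tilting gives, for $l=1,2$,
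$$
E\{(M)_l\}=e^{l\mu+l^2\sigma^2/2},\qquad
\frac{E\{K(M-1)_{l-1}\}}{E\{(M)_l\}}=\Phi(z_l),
$$
and
$$
\frac{E\{(K)_2\}}{E\{(M)_2\}}=\Phi_2\Big(z_2,z_2;\frac v{1+v}\Big).
$$
Here $\Phi_2$ is the standard bivariate normal distribution function. Its derivative in the correlation is the bivariate normal density, which is positive.

These five moments determine, in turn and smoothly, $(\mu,\sigma)$, $(z_1,z_2)$, $v$ and $(\alpha,\delta,s^2)$. On $\mathcal T$, the parameter $s$ is either identically zero or bounded away from zero. The moment map is therefore bi-Lipschitz on $\mathcal T$.

Using half of the patients, choose the point $\widehat\vartheta$ of a finite $n^{-1/2}$-net of $\mathcal T$ whose moments are closest to the sample moments. The five statistics have uniformly bounded variances, so $E\|\widehat\vartheta-\vartheta\|\le Cn^{-1/2}$.

*Step 2: substitution.* The constants in Section S3 depend only on upper bounds for $|a|$, $|d|$ and $1/|d|$ and, when $s>0$, for $s$ and $1/s$. They are thus uniform on $\mathcal T$. Construct the weight of Section S5.1 for the design $\widehat\vartheta$, and apply it to the other half of the patients.

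Condition on the first half. Let $\widehat f$ and $f$ be the responses of this weight under $\widehat\vartheta$ and $\vartheta$. Given $X=x$, couple the two designs by using the same $M$, the same $Z$, and the same uniform variables for the ordering indicators. The two values of $K$ differ with probability at most $Ce^x(1+|x|)\|\widehat\vartheta-\vartheta\|$. Since $\sup|w|\le n^{1/4}$,
$$
|f(x)-\widehat f(x)|\le Cn^{1/4}e^x(1+|x|)\,\|\widehat\vartheta-\vartheta\| .
$$
Proposition S2 applies to $\widehat f$. In (4), replacing $\widehat f$ by $f$ adds $O(n^{-1/4})$ after averaging over the first half. The bound of Section S5.1 therefore holds uniformly on $\mathcal T$. ∎
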